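# Wide neural networks: the sharp distance to Gaussianity throughout training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho, Costa, Mourão and Oliveira bounded by $n^{-1/2}(\log n)^{1+}$ the Prokhorov distance between the outputs of a trained shallow network of width $n$ and their Gaussian limit. We find the optimal exponent for this distance, uniformly in the training time, for initializations with tails $O(r^{-p})$, $p>2$. No density or symmetry is assumed. We prove the following.

- If $p\ge6$, the distance is $O(n^{-1/2})$, with no logarithm. This order is optimal.
- For given data, the threshold for this rate is $p_*=6\kappa/(\kappa+1)$. Here $\kappa$ is the condition number of the neural tangent kernel if all training outputs are observed, and $\kappa=1$ if none is.
- Below the threshold, the optimal exponent is $(p-2)\kappa/(2\kappa+p(\kappa-1))$. Thus training can slow the convergence to Gaussianity by a power of $n$.

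## 1. Introduction

### 1.1. Context

A randomly initialized network becomes a Gaussian process as its width $n$ grows [2]. In the same limit, training with a quadratic loss becomes a linear flow driven by the neural tangent kernel (NTK), so the trained network is also Gaussian [3, 4]. Theorem C of [1] quantifies this for one hidden layer and general initializations: at every training time, the Prokhorov distance to the limit is at most $Cn^{-1/2}(\log n)^{1+}$. We ask whether the logarithm is needed, and how the rate depends on the initialization.

### 1.2. Summary

The linear flow contracts the training errors at different speeds, so the limiting Gaussian becomes very thin in the fastest direction. One large neuron slightly rotates the eigenvectors of the kernel, and this leaks some of the slowly decaying error into the thin direction. The balance between the size and the probability of this leak determines our exponent.

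For the upper bound we first extract an exactly Gaussian summand from the initial output. We then divide the error in the kernel by means of time dependent thresholds. One part moves the output by a small distance. The other changes its law by a small amount in total variation. The Prokhorov metric tolerates both effects, and using them together removes the logarithm.

### 1.3. Main results

For $\vartheta=(a,w,b,b')\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R$ and $\theta=(\vartheta_1,\dots,\vartheta_n)$, let
$$\varphi_\vartheta(x)=a\,\sigma(w\cdot x+b)+b',\qquad f^{(n)}_\theta=\frac1{\sqrt n}\sum_{j=1}^n\varphi_{\vartheta_j}.$$
The neurons $\vartheta_j$ are initially i.i.d. with law $\mu$. They evolve by the gradient flow $\theta(t)$ of $\frac12\sum_{i=1}^N(f^{(n)}_\theta(X_i)-Y_i)^2$, where the inputs $X_i$ are distinct. For distinct evaluation points $x=(x_1,\dots,x_k)$, let $\mathbb P_x^{(n)}(t)$ be the law of $(f^{(n)}_{\theta(t)}(x_i))_{i\le k}$.

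Extend the list of inputs to $X_1,\dots,X_{\bar N}$ by appending the evaluation points not already on it, and put $Y_i=0$ for $i>N$. Define
$$P(\vartheta)=(\varphi_\vartheta(X_i))_{i\le\bar N},\quad J=\partial_\vartheta P,\quad \Theta=JJ^\top,\quad \Sigma=\mathbb E\,PP^\top,\quad K=\mathbb E\,\Theta .$$
The upper left $N\times N$ block $\mathsf K$ of $K$ is the infinite width NTK on the training set. We measure the size of a neuron by
$$\xi(\vartheta)=1+a^2+\sum_{i\le \bar N}\sigma(w\cdot X_i+b)^2+|P(\vartheta)|^2 .$$
Our hypotheses are as follows.

- **(H1)** $\sigma'$ exists and is bounded and Lipschitz.
- **(H2)** $\mathbb EP=0$, and $\mu(\xi>r^2)=O(r^{-p})$ for some $p>2$.
- **(H3)** $\Sigma$ and $\mathsf K$ are positive definite.

Conditions (H1) and (H3) are also used in [1]. The tail bound holds, for instance, if $a$, $(w,b)$ and $b'$ are independent with finite $p$-th moments. The flow exists for all times, since its vector field is locally Lipschitz and $\int|\dot\theta|^2$ is at most the initial loss.

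Let $\Pi$ be the orthogonal projection of $\mathbb R^{\bar N}$ onto its first $N$ coordinates, and put $A=K\Pi$. Let $O:\mathbb R^{\bar N}\to\mathbb R^k$ select the evaluation points. The infinite width measure $\mathbb P^\infty_x(t)$ is the law of
$$O\big(Y+e^{-tA}(G-Y)\big),\qquad G\sim N(0,\Sigma).$$
The Prokhorov distance $\pi(\mu_1,\mu_2)$ is the infimum of the $\rho$ such that $\mu_1(\mathcal A)\le\mu_2(\mathcal A^\rho)+\rho$ and $\mu_2(\mathcal A)\le\mu_1(\mathcal A^\rho)+\rho$ for all Borel sets $\mathcal A$, where $\mathcal A^\rho$ is the $\rho$-neighbourhood. We study
$$\pi_n=\sup_{t\ge0}\ \pi\big(\mathbb P^{(n)}_x(t),\mathbb P_x^\infty(t)\big).$$

Let $\lambda$ be the smallest eigenvalue of $\mathsf K$, and let $\mathcal I$ be the set of $i\le N$ for which $X_i$ is an evaluation point. Let $\Lambda_x$ be the smallest eigenvalue such that the eigenvectors with eigenvalue at most $\Lambda_x$, restricted to $\mathcal I$, span $\mathbb R^{\mathcal I}$. Put $\kappa_x=\Lambda_x/\lambda$. This is the condition number of $\mathsf K$ if $x$ contains all training inputs, and it is $1$ if $x$ contains none. Finally, set
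$$\alpha(p,\kappa)=\min\Big\{\frac12,\ \frac{(p-2)\kappa}{2\kappa+p(\kappa-1)}\Big\},\qquad p_*(\kappa)=\frac{6\kappa}{\kappa+1}.$$
Then $\alpha(p,\kappa)=1/2$ exactly when $p\ge p_*(\kappa)$.

**Theorem A.** *Assume (H1)–(H3). For every $\kappa>1$ with $\kappa\ge\kappa_x$, there is $C$ such that*
$$\pi_n\le C\,n^{-\alpha(p,\kappa)}\qquad\text{for all }n.$$
*In particular, $\pi_n\le C/\sqrt n$ whenever $p>3$ and $p\ge p_*(\kappa_x)$. This covers every $x$ if $p\ge6$, and every $x$ disjoint from the training inputs if $p>3$.*

For the lower bounds, a *tanh model of index $p$* means the following. We take $d=1$, $\sigma=\tanh$ and training inputs in $(-1,1)$. The variables $a$, $(w,b)$, $b'$ are independent, $(w,b)$ has full support, $b'$ is bounded, $\mathbb Ea=\mathbb Eb'=0$, and $\mathbb P(|a|>r)\asymp r^{-p}$ as $r\to\infty$.

**Theorem B.** *Every tanh model of index $p>2$ satisfies (H1)–(H3). Moreover, the following hold for some $c>0$ and all large $n$.*

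1. *In a tanh model with $\kappa_x>1$ and $p\le p_*(\kappa_x)$,*
$$\pi_n\ge c\,n^{-\alpha(p,\kappa_x)}(\log n)^{-1/(\kappa_x-1)} .$$
2. *In a tanh model with $\kappa_x=1$ and $p\le3$, we have $\pi_n\ge c\,n^{-\alpha(p,1)}(\log n)^{-p}$.*
3. *In any model satisfying (H1)–(H3) with $p>3$ and $\mathbb E\varphi_\vartheta(x_1)^3\ne0$, we have $\pi_n\ge c/\sqrt n$.*

Hence the exponent $\alpha(p,\kappa_x)$ is optimal for every $p>2$. For tanh models with $p\le p_*(\kappa_x)$ we obtain $\pi_n=n^{-\alpha(p,\kappa_x)+o(1)}$; we do not identify the exact subpolynomial factor.

**Remark 1.** The number $6$ cannot be lowered. Take a tanh model with $(w,b)$ Gaussian, $N=2$ and $x=(X_1,X_2)$. As $X_2\to X_1$, the matrix $\mathsf K$ tends to a nonzero singular matrix, so $p_*(\kappa_x)\to6$. Thus every $p<6$ admits data for which the exponent is below $1/2$.

The training estimates of [1] are stated under finite third moments, while the proof of its Theorem C also uses an Edgeworth expansion that assumes all moments. Taking $3<p<6$ shows that the bound in that theorem can fail under third moments alone.

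### 1.4. Related works

The closest result is Theorem C of [1]. For Gaussian initialization, Mosig García, Agazzi and Trevisan [5] obtain the rate $\sqrt{\log n/n}$ in the Wasserstein distance $W_2$, at a test point and up to polynomially large times. Mosig García [6] obtains the same rate for general architectures and finitely many gradient steps, and in probability on bounded time intervals. Those bounds control moments of the error, which the Prokhorov metric does not. Ours has no logarithm, holds for all times, and allows general initial laws.

More is known at initialization: optimal rates for Gaussian weights [7], rates for general weights [8, 9], and Edgeworth expansions [10]. Finite width corrections to the dynamics are studied in [11, 12]. To our knowledge, a moment threshold depending on the spectrum of the NTK has not appeared before.

Several of our ingredients are borrowed. The basic Gaussian approximation is Yurinskii's [13]. Splitting a law into a regular component and a remainder is a standard device for total variation estimates; see [17]. Lemma 5 is a Lipschitz version of the lazy training estimates of [1, 18], with the neurons transported by a flow as in mean field theory [19]. We also use Lindeberg's replacement method. A precedent for a Berry–Esseen bound in the presence of an empirical second moment of infinite variance is the work of Bentkus and Götze on Student's statistic [20].

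## 2. A Gaussian component at initialization

### 2.1. Notation and scales

Constants $c,C$ may depend on $\mu,\sigma,p,\kappa$, the data and $x$, but never on $n$ or on time. We write $|\cdot|$ for Euclidean and operator norms, and $\langle y\rangle=(1+|y|^2)^{1/2}$. We write $P_j,\Theta_j,\xi_j$ for values at the initial $\vartheta_j$.

Since $\pi_n\le1$, we may take $n$ large. Decreasing $p$ if necessary, we assume $p\le p_*(\kappa)$. Put $q=p/2$, $\Lambda=\kappa\lambda$ and $\Delta=\Lambda-\lambda>0$, and define $\varepsilon,T,\delta,M$ by
$$\varepsilon=n^{-\alpha(p,\kappa)}=e^{-\Lambda T},\qquad \delta=e^{-\Delta T},\qquad M=n\delta .$$
The definition of $\alpha$ gives
$$n^{-1/2}\le\varepsilon=\delta e^{-\lambda T}=nM^{-q}.\tag{2.1}$$
Both $T$ and $\log M$ are positive constant multiples of $\log n$, so $\gamma=T^{-1}\log M$ is a constant. For $0\le s\le T$, put $M_s=e^{\gamma s}$. This threshold grows from $1$ to $M$.

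### 2.2. Splitting the initialization

**Lemma 1.** *We can write $\mu=\beta\mu_0+(1-\beta)\mu_1$, where $0<\beta\le1/2$, $\mu_0$ has compact support, and $P$, $PP^\top$, $\Theta$ have the same means under the probability measures $\mu_0$, $\mu_1$ and $\mu$.*

*Proof.* Let $(F_i)$ be a basis of the subspace of $L^1(\mu)$ spanned by $1$ and the entries of $P,PP^\top,\Theta$. These continuous functions remain linearly independent, modulo $\mu$-null sets, on a sufficiently large ball. So there are bounded functions $F_i^*$ supported on that ball with $\int F_i^*F_l\,d\mu=\mathbf 1\{i=l\}$. For large $R$, the function
$$\varrho=\mathbf 1\{|\vartheta|\le R\}+\sum_iF_i^*\int_{|\vartheta|>R}F_i\,d\mu$$
is nonnegative and satisfies $\int F_l\varrho\,d\mu=\int F_l\,d\mu$ for all $l$. Take $\mu_0=\varrho\mu$ and $\beta=1/(2\|\varrho\|_\infty)$. ∎

Generate each neuron by first choosing its type, $0$ or $1$. By (2.1), with probability at least $1-C\varepsilon$, there are $m\ge\beta n/2$ neurons of type $0$ and no neuron has $\xi_j>M$. By the definition of $\pi$, it suffices to prove the bound $C\varepsilon$ conditionally on the types and on this event, uniformly in $m$.

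Until the end of Section 4, the neurons are therefore independent, with law $\mu_0$ for $j\le m$ and law $\mu_1(\,\cdot\mid\xi\le M)\le4\mu$ for $j>m$. For $r\le1$ we have $\int_{\xi>M}\xi^r\,d\mu\le CM^{r-q}=C\varepsilon M^r/n$. Hence, for $j>m$,
$$|\mathbb EP_j|\le C\varepsilon n^{-1/2},\qquad |\mathbb EP_jP_j^\top-\Sigma|+|\mathbb E\Theta_j-K|\le C\varepsilon\delta.\tag{2.2}$$

We use two classical results.

- **Yurinskii's theorem** ([13]; see also [14, §2.1]). For i.i.d. bounded centred vectors $\zeta_j$ in a Euclidean space, the law of $m^{-1/2}\sum_{j\le m}\zeta_j$ is at Prokhorov distance $O(m^{-1/2})$ from the centred Gaussian law with the same covariance. A degenerate covariance is covered by restricting to its range.
- **Strassen's theorem** [15]. Two laws at Prokhorov distance less than $\rho$ can be coupled so that the distance exceeds $\rho$ with probability at most $\rho$.

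They provide a centred Gaussian pair $(g,Z)$ such that, with probability at least $1-Cn^{-1/2}$,
$$\Big|n^{-1/2}\sum_{j\le m}P_j-g\Big|+\Big|n^{-1/2}\sum_{j\le m}(\Theta_j-K)-Z\Big|\le Cn^{-1/2}.\tag{2.3}$$
We construct this coupling independently of $(\vartheta_j)_{j>m}$. The covariance of $(g,Z)$ is $m/n$ times a fixed one, and $g\sim N(0,\frac mn\Sigma)$. Gaussian regression gives $Z=\mathsf Rg+Z'$, where $\mathsf R$ is a fixed linear map and $Z'$ is independent of $g$. Set
$$V=n^{-1/2}\sum_{j>m}P_j-Y,\qquad \mathbf y=g+V .$$
The $\sigma$-field $\mathcal G$ generated by $Z'$ and $(\vartheta_j)_{j>m}$ is independent of $g$.

### 2.3. Moments of light and heavy neurons

For $0\le s\le T$, let
$$L_r(s)=\int_{\xi\le M_s}\xi^r\,d\mu,\qquad H_r(s)=\int_{M_s<\xi\le M}\xi^r\,d\mu .$$
The next two lemmas are proved in Appendix A.

**Lemma 2.** *The following estimates hold:*
$$\int_0^Te^{\Delta s}\frac{H_{3/2}(s)}{\sqrt n}\,ds\le C\varepsilon,\qquad \int_0^Te^{\Delta s}\sqrt{\frac{H_2(s)}n}\,ds\le C\sqrt\varepsilon,\tag{2.4}$$
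$$\frac{1+L_{3/2}(s)+\sqrt{L_2(s)}}{\sqrt n}\le C\varepsilon e^{3\lambda s/4},\qquad \frac{M_s}n\le\varepsilon e^{\lambda s-\Lambda(T-s)},\tag{2.5}$$
$$\frac{L_{3/2}(T)}{\sqrt n}\le C\varepsilon,\qquad \frac{L_2(T)}n\le C\varepsilon\delta.\tag{2.6}$$

**Lemma 3.** *We have $\mathbb Ee^{2|V|}\le C$. If $\zeta_j=\zeta(\vartheta_j)$, $j>m$, are centred scalars or $\bar N\times\bar N$ matrices, then for $r\ge2$ and $r'\ge0$,*
$$\mathbb E\,\langle V\rangle^{r'}\Big|\sum_{j>m}\zeta_j\Big|^r\le C_{r,r'}\Big((n\,\mathbb E|\zeta_n|^2)^{r/2}+n\,\mathbb E|\zeta_n|^r\Big).$$

In particular, $\mathbb P(|\mathbf y|\ge\log n)\le C/n$.

## 3. Training as a perturbed linear flow

### 3.1. Evolution with a prescribed kernel

Call a bounded measurable matrix path $B$ *tame* if $\int_0^T|B|\le1$ and $|B(s)|\le\lambda/4$ for $s>T$. Let $U_B$ solve
$$\dot U_B=-(K+B(s))\Pi U_B,\qquad U_B(0)=I,$$
and write $[B]=\int_0^Te^{\Delta s}|B(s)|\,ds$. The next lemma and Lemma 5 are proved in Appendix B.

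**Lemma 4.** *Fix $t\ge0$. For tame $B,B'$,*
$$|U_B(t)-U_{B'}(t)|\le C\int_0^Te^{-\lambda s}|B-B'|\,ds+Ce^{-\lambda T}\sup_{s>T}|B-B'|.\tag{3.1}$$
*For each tame $B$ vanishing after $T$, there is a matrix $\mathcal N(B)$ with*
$$OU_B(t)=Oe^{-tA}\big(I-\mathcal N(B)\big).\tag{3.2}$$
*There is also a linear map $\mathcal N_1$, defined on all bounded measurable paths, with $|\mathcal N_1(B)|\le C[B]$. For tame $B,B'$ vanishing after $T$,*
$$\begin{gathered}|\mathcal N(B)|\le C[B],\qquad|\mathcal N(B)-\mathcal N_1(B)|\le C[B]^2,\\ |\mathcal N(B)-\mathcal N(B')|\le C(1+[B'])\,[B-B'].\end{gathered}\tag{3.3}$$

So a kernel error at time $s$ can be counted either as a displacement of the output, with weight $e^{-\lambda s}$, or as a change of the initial condition, with weight $e^{\Delta s}$.

### 3.2. Evolution with a moving kernel

Let $\mathcal Z$ be the set of continuous paths $z$ in $\mathbb R^{\bar N}$ with
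$$\|z\|:=\sup_{s\ge0}e^{\lambda s/2}|\Pi z(s)|\le6\log n .$$
For $z\in\mathcal Z$, let $\Psi_s^z$ be the flow of $\dot\vartheta=-n^{-1/2}J(\vartheta)^\top\Pi z(s)$. For a finite measure $\nu$ carried by $\{\xi\le M\}$, put
$$\mathcal K_\nu[z](s)=\int\big(\Theta(\Psi_s^z\vartheta)-\Theta(\vartheta)\big)\,d\nu,\qquad \Gamma(\nu)=n^{-1/2}\int\xi^{3/2}\,d\nu .$$
Call $(y,D,\nu)$ *admissible* if $\nu$ is such a measure, $|y|\le2\log n$, and $|D|,\Gamma(\nu)\le\delta^{1/3}$.

**Lemma 5.** *We have $\mathcal K_\nu[0]=0$ and, for $z,z'\in\mathcal Z$,*
$$\sup_s|\mathcal K_\nu[z]-\mathcal K_\nu[z']|\le C\,\Gamma(\nu)\|z-z'\|.\tag{3.4}$$
*For an admissible triple, the equation*
$$\dot z=-(K+D+\mathcal K_\nu[z])\Pi z,\qquad z(0)=y,\tag{3.5}$$
*has a unique solution in $\mathcal Z$. It satisfies $\|z\|\le3|y|$, and $D+\mathcal K_\nu[z]$ is tame. The solutions for two admissible triples satisfy*
$$\|z-z'\|+\sup_s|z-z'|\le C|y-y'|+C\log n\,\Big(|D-D'|+\sup_s|\mathcal K_\nu[z']-\mathcal K_{\nu'}[z']|\Big).\tag{3.6}$$

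Let $z_n(s)=(f^{(n)}_{\theta(s)}(X_i)-Y_i)_{i\le\bar N}$, and put $D_n=\frac1n\sum_j\Theta_j-K$ and $\nu_n=\frac1n\sum_j\delta_{\vartheta_j}$. If $(z_n(0),D_n,\nu_n)$ is admissible, then its solution $z$ equals $z_n$. Indeed, $n^{-1/2}\sum_jP(\Psi_s^z\vartheta_j)-Y$ has the same initial value and derivative as $z$, so the curves $\Psi_s^z\vartheta_j$ solve the gradient flow.

### 3.3. Evolution from the Gaussian component

Define the $\mathcal G$-measurable objects
$$\nu=\frac mn\mu_0+\frac1n\sum_{j>m}\delta_{\vartheta_j},\qquad D(y)=\frac{\mathsf R(y-V)+Z'}{\sqrt n}+\frac1n\sum_{j>m}(\Theta_j-K).$$
Let $\Omega_0\in\mathcal G$ be the event on which
$$|V|,|Z'|\le\log n,\qquad \Big|\frac1n\sum_{j>m}(\Theta_j-K)\Big|\le\sqrt\delta,\qquad \frac1n\sum_{j>m}\xi_j\le1+4\int\xi\,d\mu .$$
Lemma 3 and Chebyshev's inequality, with (2.2) and (2.6), give $\mathbb P(\Omega_0^c)\le C\varepsilon$. On $\Omega_0$, for $|y|<\log n$, both $|D(y)|$ and $\Gamma(\nu)$ are $O(\sqrt\delta)$. Thus $(y,D(y),\nu)$ is admissible; call its solution $z^y$. By (3.6),
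$$\|z^y-z^{y'}\|\le C|y-y'|.\tag{3.7}$$

**Lemma 6.** *With probability at least $1-C\varepsilon$, the path $z^{\mathbf y}$ is defined and $\sup_s|z_n(s)-z^{\mathbf y}(s)|\le Cn^{-1/2}$.*

*Proof.* Let $z\in\mathcal Z$, and put $u=-n^{-1/2}\int_0^s\Pi z$. Then $|u|\le Cn^{-1/2}\log n$. On the compact support of $\mu_0$,
$$\Psi_s^z\vartheta=\vartheta+J(\vartheta)^\top u+O(n^{-1}\log^2n).$$
On that support, $\Theta(\vartheta+J(\vartheta)^\top u)-\Theta(\vartheta)$ is $C$-Lipschitz in $u$ and bounded by $Cn^{-1/2}\log n$.

Apply Hoeffding's inequality to these functions of $\vartheta_1,\dots,\vartheta_m$, for $u$ in a $1/n$-net of the ball of radius $Cn^{-1/2}\log n$. Outside an event of probability at most $Cn^{\bar N}\exp(-c\sqrt n/\log^2n)$, we get
$$\sup_{z\in\mathcal Z}\sup_s|\mathcal K_{\nu_n}[z]-\mathcal K_\nu[z]|\le n^{-3/4}.$$
Suppose also that $\Omega_0$, (2.3) and $|\mathbf y|<\log n$ hold. Then $|z_n(0)-\mathbf y|\le Cn^{-1/2}$, $|D_n-D(\mathbf y)|\le C/n$ and $\Gamma(\nu_n)\le C\sqrt\delta$. Both triples are admissible, and (3.6) gives the claim. ∎

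## 4. Approximating the law during training

We fix $t\ge0$ and prove Theorem A through a sequence of comparisons.

### 4.1. Decomposing the kernel

For $s\le T$, put
$$\nu_s^H=\frac1n\sum_{j>m}\mathbf 1\{\xi_j>M_s\}\delta_{\vartheta_j},\qquad D^H(s)=\int\Theta\,d\nu_s^H-\mathbb E\int\Theta\,d\nu_s^H .$$
Both vanish at $s=T$, and we set $D^H=0$ after $T$. On $[0,T]$ we decompose $B^y:=D(y)+\mathcal K_\nu[z^y]$ as
$$B^y=D^H+F_H^y+F_L^y,\qquad F_H^y(s)=\mathcal K_{\nu_s^H}[z^y](s).$$
Define also
$$\ell(s)=n^{-1/2}+|D(0)-D^H(s)|+\Gamma(\nu-\nu_s^H).$$
By (3.4) and (3.7), on $\Omega_0$ and for $|y|<\log n$,
$$\begin{aligned}|F_H^y(s)|&\le C\,\Gamma(\nu_s^H)\langle y\rangle,&\qquad \operatorname{Lip}_yF_H^y(s)&\le C\,\Gamma(\nu_s^H),\\ |F_L^y(s)|&\le C\ell(s)\langle y\rangle,&\operatorname{Lip}_yF_L^y(s)&\le C\ell(s).\end{aligned}\tag{4.1}$$
Likewise, $|B^y(s)|\le C\ell(T)\langle y\rangle$ for $s>T$.

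We compare $\ell(s)$ with the threshold
$$\tau(s)=\varepsilon e^{\lambda s}\big(e^{-\lambda s/8}+e^{-\lambda(T-s)/8}\big),$$
which satisfies
$$\tau(s)\le2\delta,\qquad \int_0^Te^{-\lambda s}\tau(s)\,ds+e^{-\lambda T}\tau(T)\le C\varepsilon.\tag{4.2}$$

**Lemma 7.** *We have*
$$\mathbb E\langle V\rangle^2[D^H]^2\le C\varepsilon,\qquad \mathbb E\langle V\rangle^2\int_0^Te^{\Delta s}\Gamma(\nu_s^H)\,ds\le C\varepsilon.\tag{4.3}$$
*For a sufficiently large constant $r$ and all $s\le T$,*
$$\mathbb E\,\langle g\rangle\big(\ell(s)\langle\mathbf y\rangle^2/\tau(s)\big)^r\le Ce^{-\Lambda s}.\tag{4.4}$$

*Proof.* Lemma 3 gives $\mathbb E\langle V\rangle^2|D^H(s)|^2\le CH_2(s)/n$. Minkowski's inequality and (2.4) then give the first bound in (4.3).

The vector $V^{(j)}=V-P_j/\sqrt n$ is independent of $\vartheta_j$, and $|V-V^{(j)}|\le1$. Hence $\mathbb E\langle V\rangle^2\Gamma(\nu_s^H)\le Cn^{-1/2}H_{3/2}(s)$, and (2.4) gives the second bound.

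For (4.4), note that $\ell(s)$ is at most the sum of three kinds of terms:

- the term $n^{-1/2}|Z'-\mathsf RV|$;
- deterministic terms, bounded by $C\varepsilon\delta+Cn^{-1/2}(1+L_{3/2}(s))$ in view of (2.2);
- the norms of two centred i.i.d. sums, whose summands before centring are bounded by $C\xi_j\mathbf 1\{\xi_j\le M_s\}/n$.

For $r>q$ we have
$$n^{1-r}L_r(s)\le C(M_s/n)^r\,nM_s^{-q}=C(M_s/n)^r\,\varepsilon e^{q\gamma(T-s)} .$$
So Lemma 3 and (2.5) yield
$$\mathbb E\langle V\rangle^{2r}\big(\ell(s)/\tau(s)\big)^r\le Ce^{-r\lambda s/8}+C\varepsilon e^{-(r(\Lambda-\lambda/8)-q\gamma)(T-s)} .$$
For large $r$ this is at most $Ce^{-\Lambda s}$, because $\varepsilon\le e^{-\Lambda s}$. Finally, $\langle\mathbf y\rangle\le C\langle g\rangle\langle V\rangle$, and $g$ is independent of $\mathcal G$. ∎

Let $\Omega=\Omega_0\cap\{[D^H]\le c_0\}$. We take $c_0$ so small that, on $\Omega$, the path $D^H$ is tame and $W:=\mathcal N(D^H)$ satisfies $|W|\le1/2$. By (4.3), $\mathbb P(\Omega^c)\le C\varepsilon$. Put $W=0$ outside $\Omega$.

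### 4.2. The part counted as a displacement

Let $\chi(u)=\min\{1,(u-1)_+\}$. Define
$$\tilde B^y(s)=D^H(s)+F_H^y(s)+\chi\Big(\frac{\ell(s)\langle y\rangle^2}{\tau(s)}\Big)F_L^y(s)\quad(s\le T),\qquad \tilde B^y(s)=0\quad(s>T).$$
By (4.1),
$$\langle y\rangle\,|B^y(s)-\tilde B^y(s)|\le C\tau(s)\qquad(s\le T).\tag{4.5}$$
In particular $|\tilde B^y|\le C\delta^{1/3}\log n$, so $\tilde B^y$ is tame. Let $S=(I-\mathcal N(\tilde B^{\mathbf y}))\mathbf y$ on $\Omega\cap\{|\mathbf y|<\log n\}$, and $S=\mathbf y$ elsewhere.

**Lemma 8.** *With probability at least $1-C\varepsilon$, we have $|Oz_n(t)-Oe^{-tA}S|\le C\varepsilon$.*

*Proof.* By (4.4) at $s=T$, the inequality $\ell(T)\langle\mathbf y\rangle^2\le\tau(T)$ fails with probability at most $C\varepsilon$. Suppose it holds, together with $\Omega$ and $|\mathbf y|<\log n$. Then (3.1), (4.5) and (4.2) give
$$|z^{\mathbf y}(t)-U_{\tilde B^{\mathbf y}}(t)\mathbf y|\le C\varepsilon .$$
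Now apply (3.2) and Lemma 6. ∎

### 4.3. The part counted in total variation

We write $d_{TV}$ for the total variation distance between the laws of two random vectors.

**Lemma 9.** $d_{TV}\big(S,(I-W)\mathbf y\big)\le C\varepsilon$.

*Proof.* The two vectors agree outside $\Omega$. Condition on $\mathcal G$, and suppose that $\Omega$ holds. For $|y|<\log n$, let
$$\phi(y)=(I-W)^{-1}\big(W-\mathcal N(\tilde B^y)\big)y .$$
Then $(I-W)^{-1}S=\mathbf y+\phi(\mathbf y)$ when $|\mathbf y|<\log n$. For $\rho\ge1$, define the nondecreasing right-continuous function
$$\psi(\rho)=\rho^2\int_0^Te^{\Delta s}\Big(\Gamma(\nu_s^H)+\ell(s)\mathbf 1\{\ell(s)\rho^2\ge\tau(s)\}\Big)ds .$$
The cutoff in $\tilde B^y$ vanishes where $\ell\langle y\rangle^2\le\tau$, and its gradient in $y$ has norm at most $4/\langle y\rangle$. Therefore (4.1) gives, for $\langle y\rangle,\langle y'\rangle\le\rho$,
$$[\tilde B^y-D^H]\le C\psi(\rho)/\rho,\qquad [\tilde B^y-\tilde B^{y'}]\le C\psi(\rho)\rho^{-2}|y-y'| .$$
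If $\psi(\rho)\le1$, it follows from (3.3) that
$$|\phi(y)|\le C\psi(\rho),\qquad|\phi(y)-\phi(y')|\le C\psi(\rho)|y-y'| .$$

Choose $c_1>0$ small, and let $\mathcal B=\{y:|y|<\log n,\ \psi(\langle y\rangle)<c_1\}$. This is an open ball, possibly empty. On it, $|\phi|\le1$ and $\operatorname{Lip}\phi\le1/2$, so $y\mapsto y+\phi(y)$ is bi-Lipschitz. Also $|\phi(y)|+|\nabla\phi(y)|\le C\psi(\langle y\rangle)$ almost everywhere on $\mathcal B$.

Let $\varrho$ be the conditional density of $\mathbf y$, that of $N(V,\frac mn\Sigma)$. By a change of variables, the conditional total variation distance is at most
$$1-\int_{\mathcal B}\min\big\{\varrho(y),\ \varrho(y+\phi(y))\det(I+\nabla\phi(y))\big\}\,dy .$$
The second entry of the minimum is at least
$$\varrho(y)\exp\big(-C\langle y-V\rangle|\phi(y)|-C|\nabla\phi(y)|\big).$$
Use $1-e^{-u}\le u$ on $\mathcal B$ and Markov's inequality outside it, and then average over $\mathcal G$. This gives
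$$d_{TV}\big(S,(I-W)\mathbf y\big)\le\mathbb P(|\mathbf y|\ge\log n)+C\,\mathbb E\langle g\rangle\psi(\langle\mathbf y\rangle).$$

The term of $\psi$ containing $\Gamma$ contributes $O(\varepsilon)$ by (4.3). For the other term, use $u\mathbf 1\{u\ge\tau\}\le\tau(u/\tau)^r$ with $u=\ell\langle\mathbf y\rangle^2$. By (4.4) and (4.2), its contribution is at most
$$C\int_0^Te^{\Delta s}\tau(s)e^{-\Lambda s}\,ds=C\int_0^Te^{-\lambda s}\tau(s)\,ds\le C\varepsilon .\qquad∎$$

**Lemma 10.** $d_{TV}\big((I-W)\mathbf y,\,G-Y\big)\le C\varepsilon$.

*Proof.* Fix a Borel set $\mathcal A$. For a deterministic matrix $Q$ with $|Q|\le1/2$, put
$$\Phi(Q,v)=\mathbb P\big((I-Q)(g+v)\in\mathcal A\big).$$
The Gaussian covariances involved are bounded above and below. Differentiating their densities gives the following bounds, uniformly in $\mathcal A$. The derivatives of $\Phi(0,\cdot)$ up to order three are bounded by $C$. We have $|\partial_Q^2\Phi|\le C\langle v\rangle^2$. The linear form $\Phi'(v)=\partial_Q\Phi(0,v)$ and its gradient in $v$ are bounded by $C\langle v\rangle$.

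On $\Omega$, Taylor's formula and (3.3) give
$$\Phi(W,V)-\Phi(0,V)=\Phi'(V)\,\mathcal N_1(D^H)+O\big(\langle V\rangle^2[D^H]^2\big).$$
Outside $\Omega$ the left side vanishes. Moreover, $\mathbb E\big(\langle V\rangle[D^H]\mathbf 1_{\Omega^c}\big)\le C\varepsilon$ by Cauchy–Schwarz and (4.3). Hence
$$\mathbb E\Phi(W,V)-\mathbb E\Phi(0,V)=\mathbb E\,\Phi'(V)\,\mathcal N_1(D^H)+O(\varepsilon).$$

By linearity, $\mathcal N_1(D^H)=\sum_{j>m}W_j$, where $W_j$ is a centred function of $\vartheta_j$ and
$$|W_j|\le\frac Cn\int_0^Te^{\Delta s}\big(\xi_j\mathbf 1\{\xi_j>M_s\}+H_1(s)\big)\,ds .$$
Independence gives $\mathbb E\,\Phi'(V^{(j)})W_j=0$. Since $|P_j|\le\xi_j^{1/2}$ and $H_1\le H_{3/2}$, we obtain from (2.4)
$$\big|\mathbb E\,\Phi'(V)\,\mathcal N_1(D^H)\big|\le\frac C{\sqrt n}\sum_{j>m}\mathbb E\langle V^{(j)}\rangle\;\mathbb E|P_j||W_j|\le C\int_0^Te^{\Delta s}\frac{H_{3/2}(s)}{\sqrt n}\,ds\le C\varepsilon .$$

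Finally, in $\mathbb E\Phi(0,V)$, replace the $P_j$, $j>m$, one at a time by independent $N(0,\Sigma)$ vectors. After all replacements the expectation is $\mathbb P(G-Y\in\mathcal A)$. By Taylor's formula, (2.2) and (2.6), each replacement costs at most
$$C\Big(\frac{|\mathbb EP_j|}{\sqrt n}+\frac{|\mathbb EP_jP_j^\top-\Sigma|}n+\frac{1+L_{3/2}(T)}{n^{3/2}}\Big)\le\frac{C\varepsilon}n .\qquad∎$$

**Proof of Theorem A.** By Lemma 8, the laws of $Oz_n(t)$ and $Oe^{-tA}S$ are within Prokhorov distance $C\varepsilon$. By Lemmas 9 and 10, the laws of $Oe^{-tA}S$ and $Oe^{-tA}(G-Y)$ are within $C\varepsilon$ in total variation, hence in the Prokhorov metric. Add $OY$ and remove the conditioning of Section 2.2. No constant depends on $t$. ∎

## 5. Optimality of the rates

We now prove Theorem B. The neurons are again i.i.d. with law $\mu$.

### 5.1. Nondegeneracy of tanh models

Conditions (H1) and (H2) are clear, since $\xi\le C(1+a^2)$. As $b\to+\infty$,
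$$e^{2b}\sigma'(wX+b)\to4e^{-2wX}.$$
Differentiating a linear relation in $b$ therefore shows that the functions $\sigma(wX_i+b)$ are linearly independent. Their Gram matrix is positive definite because $(w,b)$ has full support. Both $\Sigma$ and $K$ dominate a positive multiple of it, which proves (H3).

The training block of $\Theta$ is $a^2Q(w,b)+O(1)$, where
$$Q_{il}(w,b)=(1+X_iX_l)\,\sigma'(wX_i+b)\,\sigma'(wX_l+b).$$
We claim that
$$v^\top Q(\cdot,\cdot)\,v'\not\equiv0\qquad\text{for all nonzero }v,v'\in\mathbb R^N.\tag{5.1}$$
Indeed, $e^{4b}v^\top Qv'$ tends to $16\sum_{i,l}v_iv_l'(1+X_iX_l)e^{-2w(X_i+X_l)}$. Among the pairs with $v_iv'_l\ne0$, exactly one maximizes $X_i+X_l$. Its coefficient is nonzero, so the limit is not identically zero.

### 5.2. The effect of one large neuron

We prove part 1, with $\kappa=\kappa_x$ and the scales of Section 2.1. By the minimality of $\Lambda=\Lambda_x$, some unit vector $u\in\mathbb R^N$ supported on $\mathcal I$ is orthogonal to all eigenvectors with eigenvalue below $\Lambda$. Thus $|e^{-s\mathsf K}u|\le e^{-\Lambda s}$, and
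$$v=\int_0^\infty e^{-s(\mathsf K-\lambda)}u\,ds\ne0 .$$
Let $\mathsf E_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace, and let $v'$ be a unit vector in that space. By (5.1), there are a nonempty open set $\mathcal U\subset\mathbb R^2$ and $\rho_0>0$ such that
$$|v^\top Q(w,b)\mathsf E_\lambda y|\ge c\qquad\text{if }(w,b)\in\mathcal U\text{ and }|y-v'|\le2\rho_0.\tag{5.2}$$

Choose $c_3>0$ so that $a^2\le c_3M$ implies $\xi\le M$ for large $n$. Then choose $c_2>0$ so that $\mathbb P(c_2M\le a^2\le c_3M)\ge cM^{-q}$. Let $\mathcal E_j$ be the event on which:

1. $c_2M\le a_j^2\le c_3M$ and $(w_j,b_j)\in\mathcal U$;
2. $\xi_i<c_2M$ for all $i\ne j$;
3. $\big|\frac1n\sum_{i\ne j}\Theta_i-K\big|+n^{-3/2}\sum_{i\ne j}\xi_i^{3/2}\le\delta/\log n$;
4. $n^{-1/2}\sum_{i\ne j}P_i-Y$ is within $\rho_0$ of $(v',0)\in\mathbb R^{\bar N}$.

Condition 2 fails with probability $O(\varepsilon)$. After truncation at $\xi\le M$, the left side of condition 3 has expectation $O(\sqrt{\varepsilon\delta}+\varepsilon)$, by (2.6) and the tail bound used in (2.2). This is $o(\delta/\log n)$, since $\varepsilon/\delta$ is a negative power of $n$. By the central limit theorem, the probability of condition 4 has a positive limit. Condition 1 is independent of the others, and the $\mathcal E_j$ are disjoint. Consequently,
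$$\mathbb P\Big(\bigcup_j\mathcal E_j\Big)\ge c\,nM^{-q}=c\varepsilon.\tag{5.3}$$

On $\mathcal E_j$, the triple $(z_n(0),D_n,\nu_n)$ is admissible, $z_n(0)$ is bounded, and $\Gamma(\nu_n)=o(\delta)$. Let $\hat z$ consist of the first $N$ coordinates of $z_n$. Since $|P_j|/\sqrt n\le\sqrt\delta$, we have $|\hat z(0)-v'|\le2\rho_0$. By Lemma 5, uniformly in time,
$$\dot{\hat z}=-\Big(\mathsf K+\frac{a_j^2}nQ+o(\delta)\Big)\hat z,\qquad Q=Q(w_j,b_j).$$

Take $t=T+\Delta^{-1}\log\log n$, so that $e^{-\Delta t}=\delta/\log n$. As $\delta t\to0$, Grönwall's inequality and Duhamel's formula give $\hat z(s)=e^{-s\mathsf K}\hat z(0)+o(e^{-\lambda s})$, uniformly for $s\le t$. Inserting this into Duhamel's formula, we get
$$e^{\lambda t}\,u\cdot\hat z(t)=-\frac{a_j^2}n\int_0^t\big(e^{-s(\mathsf K-\lambda)}u\big)^\top Q\,e^{-(t-s)(\mathsf K-\lambda)}\hat z(0)\,ds+o(\delta).$$
By dominated convergence, the integral equals $v^\top Q\mathsf E_\lambda\hat z(0)+o(1)$, uniformly for bounded $Q$ and $\hat z(0)$. So (5.2) gives $|u\cdot\hat z(t)|\ge2\rho$ on $\bigcup_j\mathcal E_j$, where
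$$\rho=c\,\delta e^{-\lambda t}=c\,\varepsilon(\log n)^{-1/(\kappa-1)} .$$

The quantity $u\cdot\hat z(t)$ is a $1$-Lipschitz function of the observed outputs. Under $\mathbb P^\infty_x(t)$, the same function has absolute value at most $e^{-\Lambda t}|G-Y|$. It reaches $\rho$ only if $|G-Y|\ge c\log n$, an event of probability $o(\varepsilon)$. If $\pi_n<\rho$, then (5.3) would give $c\varepsilon\le o(\varepsilon)+\rho=o(\varepsilon)$. This contradiction proves part 1.

### 5.3. Obstructions at initialization

Parts 2 and 3 already hold at $t=0$. Write $\varphi_j=\varphi_{\vartheta_j}(x_1)$ and $f=n^{-1/2}\sum_j\varphi_j$.

For part 2, note that $\mathbb P(|\varphi_1|>r)\ge cr^{-p}$ for large $r$. Consider the disjoint events
$$|\varphi_j|\ge3\sqrt n\log n,\qquad \max_{i\ne j}|\varphi_i|\le\sqrt n,\qquad \Big|\sum_{i\ne j}\varphi_i\Big|\le\sqrt n\log n .$$
The last two conditions have probability tending to one. Hence $\mathbb P(|f|\ge2\log n)\ge cn^{1-p/2}(\log n)^{-p}$. The Gaussian limit exceeds $\log n$ in absolute value with probability smaller than every power of $1/n$. Part 2 follows.

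For part 3, expanding the characteristic function to third order gives
$$\mathbb E\sin f=-\frac{\mathbb E\varphi_1^3}{6\sqrt n}\,e^{-\mathbb E\varphi_1^2/2}+o(n^{-1/2}).$$
The corresponding Gaussian expectation is zero. By Strassen's theorem, the two differ by at most $3\pi_n$. ∎

## Appendix A. Moment estimates

**Proof of Lemma 2.** Summing the tail bound $\mu(\xi>u)\le Cu^{-q}$ over dyadic intervals gives
$$\int_{u<\xi\le u'}\xi^r\,d\mu\le C\big(1+\log(u'/u)\big)\big(u^{r-q}+u'^{\,r-q}\big)\qquad(1\le u\le u').\tag{A.1}$$
For $r<q$, the integral is also at most $Cu^{r-q}$. Next, for $0\le s\le T$,
$$\frac{M_s^{3/2-q}}{\sqrt n}\le\varepsilon e^{-3\Delta s/2},\qquad \frac{M_s^{2-q}}n\le\varepsilon^2e^{(2\lambda-\Lambda)s},\qquad \frac{M_s}n\le\varepsilon e^{\lambda s-\Lambda(T-s)}.\tag{A.2}$$
Indeed, the logarithm of each side is affine in $s$. By (2.1), the inequalities hold at $s=0$ and are equalities at $s=T$, where the values are $\varepsilon\delta^{3/2}$, $\varepsilon\delta^2$ and $\delta$.

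If $q>3/2$, then $n^{-1/2}H_{3/2}(s)\le C\varepsilon e^{-3\Delta s/2}$ and $L_{3/2}(T)\le C$. If $q\le3/2$, then
$$n^{-1/2}H_{3/2}(s)\le n^{-1/2}L_{3/2}(T)\le C(1+T)\varepsilon\delta^{3/2}.$$
In both cases the first estimates of (2.4) and (2.6) follow.

By (A.1) and (A.2),
$$e^{2\Delta s}H_2(s)/n\le C\varepsilon(1+T-s)\big(e^{-\Lambda(T-s)}+e^{-2\Delta(T-s)}\big),$$
which gives the second estimate of (2.4). Similarly,
$$L_2(s)/n\le C(1+s)\varepsilon^2\big(1+e^{(2\lambda-\Lambda)s}\big).$$
This gives the first estimate of (2.5), because $L_{3/2}\le C\sqrt{L_2}$ by Cauchy–Schwarz. The second is contained in (A.2). At $s=T$ we get $L_2(T)/n\le C(1+T)(\varepsilon^2+\varepsilon\delta^2)\le C\varepsilon\delta$. ∎

**Proof of Lemma 3.** For $j>m$, we have $|P_j|\le\sqrt n$, $|\mathbb EP_j|\le Cn^{-1/2}$ and $\mathbb E|P_j|^2\le C$. So, for each fixed vector $h$,
$$\mathbb Ee^{h\cdot P_j/\sqrt n}=1+O(1/n).$$
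Thus $\mathbb Ee^{h\cdot V}\le C_h$, which implies the first assertion.

For the second, bound $\langle V\rangle^{r'}$ by a constant times $\sum_he^{h\cdot V}$, where $h$ runs over the signed coordinate vectors. Under the probability measure proportional to $e^{h\cdot V}d\mathbb P$, the neurons $j>m$ remain i.i.d. Their new law has a density $\varrho$ with respect to the old one, and $|\varrho-1|\le C\sqrt{\xi/n}\le C$. By Cauchy–Schwarz, the new mean of $\sum\zeta_j$ has norm at most $C(n\mathbb E|\zeta_n|^2)^{1/2}$.

It remains to apply Rosenthal's inequality [16] entrywise under the new measure. It states that independent centred real variables satisfy, for $r\ge2$,
$$\mathbb E\Big|\sum\eta_j\Big|^r\le C_r\Big(\big(\textstyle\sum\mathbb E\eta_j^2\big)^{r/2}+\sum\mathbb E|\eta_j|^r\Big).\qquad∎$$

## Appendix B. Estimates for the training dynamics

**Proof of Lemma 4.** Let $U_B(s,s')$ be the propagator from time $s'$ to time $s$. The training coordinates satisfy a closed equation, and $\mathsf K\ge\lambda I$. Therefore
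$$|\Pi U_B(s,s')|\le\exp\Big(-\lambda(s-s')+\int_{s'}^s|B|\Big).\tag{B.1}$$
For tame $B$, this is at most $3e^{-3\lambda(s-s')/4}$, and at most $3e^{-\lambda(s-s')}$ if $s\le T$. For $s>T$, it gives $|\Pi U_B(s)|\le3e^{-\lambda T-3\lambda(s-T)/4}$. Integrating the equation shows that $|U_B(s,s')|\le C$.

Duhamel's formula reads
$$U_B(s)-U_{B'}(s)=-\int_0^sU_B(s,s')\,(B-B')(s')\,\Pi U_{B'}(s')\,ds' .$$
It gives (3.1), as well as
$$|\Pi(U_B-U_{B'})(s)|\le Ce^{-\lambda s}\,[B-B']\qquad(s\le T),\tag{B.2}$$
$$|\Pi(U_B-U_{B'})(s)|\le Ce^{-\lambda s/2}\sup|B-B'|\qquad(s\ge0).\tag{B.3}$$

The matrix $A$ is diagonalizable. Its kernel is the span of the last $\bar N-N$ coordinate vectors, and each eigenvector of $\mathsf K$ extends to one of $A$ with the same eigenvalue. Let $\mathsf E$ be the spectral projection of $A$ for the eigenvalues in $[0,\Lambda]$. Since $\Lambda\ge\Lambda_x$, the map $O$ is surjective on the range of $\mathsf E$. Let $O^+$ be a right inverse with values in that range. For $s\le t$, put
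$$R(s)=e^{sA}\mathsf E+e^{tA}O^+Oe^{-(t-s)A}(I-\mathsf E).$$
Then
$$Oe^{-tA}R(s)=Oe^{-(t-s)A},\qquad |R(s)|\le Ce^{\Lambda s}+Ce^{\Lambda t}e^{-\Lambda(t-s)}\le Ce^{\Lambda s}.$$
Define
$$\mathcal N(B)=\int_0^{t\wedge T}R(s)B(s)\Pi U_B(s)\,ds,\qquad \mathcal N_1(B)=\int_0^{t\wedge T}R(s)B(s)\Pi e^{-sA}\,ds .$$
Duhamel's formula for the paths $0$ and $B$ gives (3.2). The remaining bounds follow from the bound on $R$, (B.1) and (B.2). ∎

**Proof of Lemma 5.** The $i$-th row of $J$ is $(\sigma,\,a\sigma'X_i,\,a\sigma',\,1)$, with $\sigma$ and $\sigma'$ evaluated at $w\cdot X_i+b$. By (H1), on the unit ball around $\vartheta$, the norm and Lipschitz constant of $J$ are at most $C\xi(\vartheta)^{1/2}$. Those of $\Theta$ are at most $C\xi(\vartheta)$.

Suppose $\xi(\vartheta)\le M$ and $z\in\mathcal Z$. While $\Psi_s^z\vartheta$ stays in this ball, its displacement is at most $C\sqrt{\xi/n}\,\|z\|\le C\sqrt\delta\log n<1$. So it never leaves the ball. Grönwall's inequality gives
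$$|\Psi_s^z\vartheta-\Psi_s^{z'}\vartheta|\le C\sqrt{\xi/n}\,\|z-z'\|,$$
and (3.4) follows.

For an admissible triple and $z\in\mathcal Z$, the path $B=D+\mathcal K_\nu[z]$ is bounded by $C\delta^{1/3}\log n$, hence is tame. By (B.1), $\|U_By\|\le3|y|$, so $z\mapsto U_By$ preserves $\mathcal Z$. This map depends only on $\Pi z$. By (B.3) and (3.4), its Lipschitz constant for $\|\cdot\|$ is at most $C\delta^{1/3}\log n\le1/2$. The contraction principle determines $\Pi z$, and then $z$.

For two triples, write
$$z-z'=(U_B-U_{B'})y+U_{B'}(y-y').$$
By (3.4),
$$\sup|B-B'|\le|D-D'|+C\delta^{1/3}\|z-z'\|+\sup_s|\mathcal K_\nu[z']-\mathcal K_{\nu'}[z']| .$$
Apply (3.1) and (B.3), and absorb the term containing $\|z-z'\|$ into the left side. This gives (3.6). ∎

## References

[1] L. Carvalho, J. L. Costa, J. Mourão, G. Oliveira, *Wide neural networks: From non-gaussian random fields at initialization to the NTK geometry of training*, arXiv:2304.03385.

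[2] R. M. Neal, *Bayesian Learning for Neural Networks*, Springer, 1996.

[3] A. Jacot, F. Gabriel, C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS 2018.

[4] J. Lee et al., *Wide neural networks of any depth evolve as linear models under gradient descent*, arXiv:1902.06720.

[5] E. Mosig García, A. Agazzi, D. Trevisan, *Quantitative convergence of trained single layer neural networks to Gaussian processes*, arXiv:2509.24544.

[6] E. Mosig García, *Quantitative limits of tensor programs for backward passes and gradient descent*, arXiv:2612.37191.

[7] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati, *Quantitative CLTs in deep neural networks*, arXiv:2307.06092.

[8] L. Celli, *Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters*, arXiv:2601.21539.

[9] F. Giovagnini, S. Kotitsas, M. Romito, *Universality in deep neural networks: an approach via the Lindeberg exchange principle*, arXiv:2605.02771.

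[10] L. Celli, *Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs*, arXiv:2605.24072.

[11] J. Huang, H.-T. Yau, *Dynamics of deep neural networks and neural tangent hierarchy*, arXiv:1909.08156.

[12] E. Dyer, G. Gur-Ari, *Asymptotics of wide networks from Feynman diagrams*, arXiv:1909.11304.

[13] V. V. Yurinskii, *A smoothing inequality for estimates of the Lévy–Prokhorov distance*, Theory Probab. Appl. 20 (1975), 1–10.

[14] F. Pène, *Multiple decorrelation and rate of convergence in multidimensional limit theorems for the Prokhorov metric*, Ann. Probab. 32 (2004); arXiv:math/0509008.

[15] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965), 423–439.

[16] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel J. Math. 8 (1970), 273–303.

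[17] V. Bally, L. Caramellino, *Asymptotic development for the CLT in total variation distance*, Bernoulli 22 (2016).

[18] L. Chizat, E. Oyallon, F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019.

[19] L. Chizat, F. Bach, *On the global convergence of gradient descent for over-parameterized models using optimal transport*, NeurIPS 2018.

[20] V. Bentkus, F. Götze, *The Berry–Esseen bound for Student's statistic*, Ann. Probab. 24 (1996), 491–503.
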